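\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\CT}{C_{\mathrm{TT}}}
\newcommand{\CE}{C_{\mathrm{ET}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sat}{sat}

\title{Exact Limits of Event-Triggered and Time-Triggered Platooning under Gain Modification Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how hard the leader of a platoon may brake or accelerate when an attacker modifies the gains of the followers. The vehicles are discrete-time double integrators with time-headway spacing and commands bounded by $\bar u$. At each control update the attacker multiplies the command by a gain of either sign, and the product is held until the next update. The attack model is any bounded, closed, shift-invariant set of gain sequences that contains the attack-free one. For a stationary random attack in this set, let $\hat g$ be the conditional mean of the next gain given the past. Over all deterministic protocols, the critical leader acceleration is $\bar u\min\|\hat g\|_1$ if the update times are fixed in advance and $\bar u\min\|\hat g\|_\infty$ if they are event-triggered. Above the limit, attacking one vehicle causes a collision in a stop from sufficiently high speed. Below it, one distributed protocol keeps the spacing errors bounded independently of the platoon length. This protocol does not know the attack model. It assumes exact speed measurements and authentic messages. For attacks that cancel or reverse the command under duration and frequency constraints, we compute the event-triggered limit and, for large burst allowances, the time-triggered limit. The ratio of the two can be exponential in the burst length.
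\end{abstract}

\section{Introduction}

A vehicular platoon travels with short gaps, so every follower must be able to brake about as hard as the leader. Platoon controllers are often event-triggered: the input is recomputed when a condition on the measurements is met, and is held otherwise \cite{tabuada,nowzari}. The usual motive is to save resources. In some problems event-triggering also performs better than periodic sampling, for instance under Brownian disturbances \cite{astrom} and over rate-limited channels \cite{khojasteh}.

The controllers are also a target for attack. Dadras, Gerdes and Sharma \cite{dadras15} showed that modified gains can destabilize a platoon, and countermeasures were proposed in \cite{dadras19,khanapuri}. Eslami and Yu \cite{eslami} recently studied gain manipulations that preserve stability but cause large transients. Sequential attacks are usually described by the duration and frequency constraints of De Persis and Tesi \cite{depersis}. He and Mo \cite{hemo} used these constraints for scaling attacks on event-triggered consensus.

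Nikoutadbir, Torabi and Bolouki \cite{source} brought this approach to platoons under gain modification. They stress that a modified gain takes effect only at a triggering instant, and that its effect lasts until the next one. Their sufficient condition for consensus is
\begin{equation}\label{eq:old}
\tau_0+\Delta^* f_0<\frac{\tilde\alpha}{\tilde\alpha+\tilde\gamma},
\end{equation}
where $\tau_0$ and $f_0$ bound the attack duration and frequency, $\Delta^*$ is the longest affected triggering interval, and $\tilde\alpha,\tilde\gamma$ are Lyapunov rates. Condition \eqref{eq:old} concerns one linear control law, and it counts every held input as a loss. It leaves two questions open. What can the best controller achieve against a given attacker? Does event-triggering weaken or strengthen the defence?

Exact limits are known in neighbouring problems. Feng and Tesi \cite{fengtesi} found the largest tolerable duration and frequency of denial-of-service, which removes data but cannot reverse a command. Ranade and Sahai \cite{ranade} defined a control capacity for scalar plants with independent, identically distributed actuation gains and unbounded inputs. Nussbaum's controller \cite{nussbaum} handles a constant gain of unknown sign. Persistently excited systems \cite{chitour} and the adaptive design in \cite{karafyllis} allow time-varying gains of known sign. Input-constrained platooning is treated in \cite{trakas}. These results do not give the limit for bounded commands and an adversarial gain that has memory and may change sign.

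This paper answers both questions for attacks that scale the whole feedback gain. Let $\hat g_\mu$ be the conditional mean of the next gain given the past, under a stationary law $\mu$ on the admissible attacks, and put
\[
\CT=\min_\mu\|\hat g_\mu\|_1,\qquad \CE=\min_\mu\|\hat g_\mu\|_\infty .
\]
There are three contributions, all for the noise-free model of Section 2, with commands bounded by $\bar u$ and deterministic protocols.

Firstly, a time-triggered platoon can follow every leader whose acceleration bound is below $\CT\bar u$, and an event-triggered platoon can do so below $\CE\bar u$ (Theorem \ref{thm:ach}). The error bounds do not depend on the number of vehicles. One protocol of each type serves all attack models, and the event-triggered one can have an arbitrarily small update rate.

Secondly, neither limit can be exceeded, even by a centralized nonlinear protocol that knows the attack model (Theorem \ref{thm:conv}). So the exact effect of event-triggering is to replace an $L^1$ norm by an $L^\infty$ norm.

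Thirdly, we evaluate the limits under duration and frequency constraints, for attacked gains in $[-m,0]$ (Theorem \ref{thm:dpt}). For bursts of at most $D$ steps, $\CE=1$ while $\CT=m/((1+m)^{D+1}-1)$.

Several tools are borrowed. For gains $\pm1$, the norm $\|\hat g_\mu\|_1$ is one minus twice the least prediction error probability. Attaining such a value without knowing the model is the subject of universal prediction \cite{feder,vovk}, and we use the exponential-weights method \cite{cesa}. The reference trajectories follow delay-based spacing \cite{newell,besselink}. Increasing a parameter after each failed performance test is an idea from switching adaptive control \cite{fubarmish}. To our knowledge, the $L^\infty$ formula and the identification of both quantities as control limits are new.

Section 2 sets out the model. Section 3 constructs the protocols. Section 4 proves the converse and evaluates the limits. Section 5 gives examples and Section 6 concludes.

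\emph{Notation:} Time is counted in steps, $\mathbb N=\{0,1,\dots\}$, and $x_+=\max\{x,0\}$. We set $\sgn 0=1$, and $\sat$ is the projection onto $[-1,1]$. Sequence spaces carry the product topology and probability laws the weak topology. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are those of $L^1(\mu)$ and $L^\infty(\mu)$.

\section{Problem formulation and preliminaries}

\subsection{Communication Topology}

The leader has index $0$ and the followers have indices $1,\dots,N$. Only the link from each vehicle to the one behind it is used. These links are present in the predecessor-following and bidirectional topologies.

\begin{assumption}\label{as:info}
Every vehicle measures its own speed exactly at each step. Follower $i$ measures its gap to vehicle $i-1$ at time $0$. A message sent by vehicle $i-1$ reaches follower $i$ unaltered by the next step.
\end{assumption}

\subsection{Problem Formulation}

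With sampling time $T>0$, the positions and speeds obey
\begin{equation}\label{eq:plant}
p_i(t+1)=p_i(t)+Tv_i(t),\qquad v_i(t+1)=v_i(t)+Ta_i(t).
\end{equation}
The leader is not attacked. Its acceleration is arbitrary subject to $|a_0(t)|\le\bar a$. Follower $i$ updates its input at times $0=t^i_0<t^i_1<\cdots$. At each update it issues a command $u_i$, and
\begin{equation}\label{eq:hold}
a_i(t)=g_i(t_k^i)\,u_i(t_k^i)\quad\text{for }t_k^i\le t<t_{k+1}^i,\qquad |u_i(t_k^i)|\le\bar u ,
\end{equation}
where $\bar u>0$. If there is a last update, its value is held forever. The gain $g_i(t)$ is chosen by the attacker and equals $1$ when there is no attack. A follower learns $a_i(t)$ at time $t+1$ from its speed.

A \emph{protocol} is a deterministic Borel rule that decides at each time $t$ which followers update and what they command. It has no access to the gains at times $t$ and later. It is \emph{time-triggered} if the update times are fixed in advance, periodically or not. An \emph{event-triggered} protocol may choose them from its observations.

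Fix a standstill distance $\nabla$ and a time headway $h=\ell T$, where $\ell\ge1$ is an integer. The spacing error is
\[
\varepsilon_i=p_{i-1}-p_i-\nabla-hv_i .
\]
We want these errors to be bounded uniformly in $i$, $t$ and $N$. When the leader cruises at constant speed we also want \emph{consensus}, meaning $\varepsilon_i\to0$ and $v_i-v_0\to0$.

\begin{remark}
Equation \eqref{eq:hold} is the sample-and-hold attack of \cite{source}, with the feedback gain $K$ replaced by $gK$. In \cite{source} the law is fixed, only its velocity gain is modified, and the leader cruises. Here the law is free. A vehicle could then route its command through any entry of $K$ that the attacker leaves alone, so we let the attack scale all of $K$.
\end{remark}

\subsection{Attack Model}

\begin{assumption}\label{as:att}
Each sequence $g_i$ belongs to a set $\G\subset[-M,M]^{\mathbb N}$, called the \emph{attack model}. This set is closed and contains the constant sequence $1$. It is shift-invariant: if $g\in\G$, then $g(\cdot+1)\in\G$.
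\end{assumption}

Closed constraints imposed on every time window define such models. Examples are bounds on duration, frequency, energy and rate of change. Different followers may be attacked on unrelated schedules. Our guarantees hold for every choice of sequences in $\G$, so the attacker may know the protocol and react to it.

Let $\M$ be the set of laws of stationary processes $(g(t))_{t\in\mathbb Z}$ for which $(g(t))_{t\ge0}\in\G$ almost surely. It is a closed set of laws on $[-M,M]^{\mathbb Z}$, and hence compact. For $\mu\in\M$ let
\[
\hat g_\mu=\E_\mu\big[g(0)\,\big|\,g(-1),g(-2),\dots\big].
\]
The \emph{time-triggered} and \emph{event-triggered capacities} of $\G$ are
\begin{equation}\label{eq:cap}
\CT=\min_{\mu\in\M}\|\hat g_\mu\|_1,\qquad \CE=\min_{\mu\in\M}\|\hat g_\mu\|_\infty .
\end{equation}
The attack-free sequence shows that $0\le\CT\le\CE\le1$. The laws $\mu$ serve only to compute these numbers. The actual attack need not be random or stationary.

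Fix an enumeration $\psi_1,\psi_2,\dots$ of the functions $\sat P(g(-1),\dots,g(-q))$, where $q\ge1$ and $P$ is a polynomial with rational coefficients. This list does not depend on $\G$.

\begin{lemma}\label{lem:dual}
For $\mu\in\M$ and $c\ge0$,
\begin{equation}\label{eq:dual}
\E_\mu\big(|\hat g_\mu|-c\big)_+=\sup_j\E_\mu\big[g(0)\psi_j-c|\psi_j|\big].
\end{equation}
Both norms in \eqref{eq:cap} are lower semicontinuous in $\mu$, and both minima are attained.
\end{lemma}

\emph{Proof:} See Appendix A.

\section{Event-triggered secure control}

The protocols are built in four steps. A forecaster predicts the gain. A \emph{push} uses the forecasts to accelerate in a chosen direction. A tracker uses pushes to follow a reference, and the references are passed down the platoon. The time-triggered and event-triggered protocols differ only in the push. In Sections 3.1 to 3.3 we choose units in which $T=\bar u=1$.

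\subsection{Forecasting the gain}

Fix a horizon $k\ge1$ and a threshold $c\in[0,1]$. For $0\le t<k$, let $\psi_j(t)$ be $\psi_j$ evaluated at $g(t-1),g(t-2),\dots$, with the gains before time $0$ taken as zero. For $1\le j\le k$ put
\[
\pi_j(t)=g(t)\psi_j(t)-c|\psi_j(t)|,\qquad
\omega_j(t)=\exp\Big(k^{-1/2}\sum_{t'=0}^{t-1}\pi_j(t')\Big).
\]
The forecast is
\[
\phi_{k,c}(t)=\frac{\sum_{j\le k}\omega_j(t)\psi_j(t)}{\sum_{j\le k}\omega_j(t)}\in[-1,1].
\]
It depends only on $g(0),\dots,g(t-1)$.

\begin{lemma}\label{lem:fore}
For every attack model the following hold.
\begin{itemize}
\item[(a)] $\displaystyle\liminf_{k\to\infty}\ \inf_{g\in\G}\ \frac1k\sum_{t<k}g(t)\phi_{k,0}(t)\ge\CT$.
\item[(b)] If $0\le c'<\CE$, there is $k_0$ such that for all $k\ge k_0$, $c\in[0,c']$ and $g\in\G$, some $t<k$ satisfies $g(t)\sgn\phi_{k,c}(t)>c$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\phi=\phi_{k,c}$ and $W=\sum_{j\le k}\omega_j$. By convexity of the absolute value, the $\omega$-weighted mean of the $\pi_j(t)$ is at most $g(t)\phi(t)-c|\phi(t)|$. Also $|\pi_j|\le M+1$. Hoeffding's lemma states that $\ln\E e^X\le\E X+B^2/2$ when $|X|\le B$. It gives
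\[
\ln\frac{W(t+1)}{W(t)}\le\frac{g(t)\phi(t)-c|\phi(t)|}{\sqrt k}+\frac{(M+1)^2}{2k}.
\]
Sum over $t<k$, and use $W(0)=k$ and $W(k)\ge\omega_j(k)$. For every $j\le k$,
\begin{equation}\label{eq:regret}
\frac1k\sum_{t<k}\big(g(t)\phi(t)-c|\phi(t)|\big)\ge\frac1k\sum_{t<k}\pi_j(t)-\frac{\ln k+(M+1)^2/2}{\sqrt k}.
\end{equation}

Now take any sequences $k_n\to\infty$, $c_n\in[0,1]$ and $g^n\in\G$. Let $A_n$ be the corresponding left side of \eqref{eq:regret}. Extend $g^n$ by zeros to negative times, and let $\mu_n$ be the average of the point masses at $g^n(\cdot+t)$ for $0\le t<k_n$. Pass to a subsequence on which $c_n\to c$ and $\mu_n\to\mu$.

The law $\mu$ is stationary, because a shift changes $\mu_n$ by at most $2/k_n$ in total variation. Each $\mu_n$ is carried by the closed set of sequences whose nonnegative half lies in $\G$, so $\mu\in\M$. The mean of $\pi_j$ in \eqref{eq:regret} equals $\E_{\mu_n}[g(0)\psi_j-c_n|\psi_j|]$, and $\psi_j$ is continuous. Let $n\to\infty$ for each $j$ and apply Lemma \ref{lem:dual}. Along the subsequence,
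\begin{equation}\label{eq:limit}
\liminf_n A_n\ge\E_\mu\big(|\hat g_\mu|-c\big)_+ .
\end{equation}

For $c_n=0$ the right side is at least $\CT$. Since the sequences were arbitrary, (a) follows. If (b) fails, we can choose the sequences so that $c_n\le c'$ and $g^n(t)\sgn\phi(t)\le c_n$ for all $t<k_n$. Multiplying by $|\phi(t)|$ and summing gives $A_n\le0$. Then \eqref{eq:limit} gives $\|\hat g_\mu\|_\infty\le c\le c'<\CE$, a contradiction.
\end{proof}

\subsection{Time-triggered and event-triggered pushes}

A push starts with an update at time $0$ and issues commands in $[-1,1]$. It aims to make the speed gain $Z(n)=\sum_{t<n}a(t)$ large.

\emph{Time-triggered push.} Divide time into stages $k=1,2,\dots$ of length $k$. In stage $k$, start the forecaster afresh and update at every step with the command $\phi_{k,0}$. If this command is zero, use $1/k$ instead.

\emph{Event-triggered push.} Divide time into stages $k=2,3,\dots$ of length $k^3$. Stage $k$ begins with a search made of rounds $j=1,\dots,k$, each of $k$ steps. In round $j$, start the forecaster afresh with the threshold $c_j=1-j/k$, and update at every step with the command $\sgn\phi_{k,c_j}$. As soon as an acceleration larger than $c_j$ is observed, end the search and make no further update in this stage. That acceleration is then held. If all rounds fail, command zero and hold it.

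Whenever a forecaster is running, there is an update with a nonzero command at each step. The past gains that it needs are therefore known, as ratios $a(t)/u(t)$.

\begin{lemma}\label{lem:push}
Let $C=\CT$ for the time-triggered push and $C=\CE$ for the event-triggered push. For every $c\in(0,C)$ there is $b\ge0$ such that
\begin{equation}\label{eq:push}
Z(n)\ge cn-b\qquad\text{for all }n\ge0\text{ and }g\in\G .
\end{equation}
The event-triggered push makes $O(n^{3/4})$ updates in its first $n$ steps, with an absolute implied constant.
\end{lemma}

\begin{proof}
By shift-invariance, the gains from the start of any stage or round form an element of $\G$. Fix $c<c''<c'<C$. We first show that the mean acceleration over stage $k$ is at least $c''$ for all large $k$, uniformly in $g$.

For the time-triggered push this follows from Lemma \ref{lem:fore}(a), since replacing zero commands changes the mean by at most $M/k$.

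For the event-triggered push, let $k\ge k_0$ and $k>1/c'$. Let $j$ be the first round with $c_j\le c'$. Since $c'<1$, we have $c_j>c'-1/k$. By Lemma \ref{lem:fore}(b) the search ends in round $j$ or earlier. The thresholds decrease, so the held acceleration exceeds $c'-1/k$. The sum over the stage is thus at least $(c'-1/k)(k^3-k^2)-Mk^2$, which exceeds $c''k^3$ for large $k$.

In both pushes the stage containing step $n$ has length $o(n)$, and $|a(t)|\le M$. Hence $Z(n)\ge c''n-o(n)$ uniformly in $g$, which implies \eqref{eq:push}. Finally, event-triggered stage $k$ has at most $k^2+1$ updates, and the first $n$ steps meet $O(n^{1/4})$ stages.
\end{proof}

\subsection{Tracking without knowledge of the attack model}

Consider one vehicle and a reference $r(t+1)=r(t)+\nu(t)$ whose current values it knows. Let $e=p-r$ and $w=v-\nu$. For a positive integer $L$ define
\[
y=e/L^2,\qquad s=w+y,\qquad X_L=\{(e,w):|s|\le2L,\ |y|\le5L\}.
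\]
Every bounded set lies in $X_L$ for all large $L$. The tracker has one integer parameter $L_0\ge100$ and works in consecutive blocks. At the start $t$ of a block it proceeds as follows.

\begin{enumerate}
\item For the first block, put $\underline L=L_0$. For a later block, let $\underline L$ be the previous block length, increased by one if that block was unsuccessful. The new length is the least $L\ge\underline L$ with $(e(t),w(t))\in X_L$. Compute $y$ and $s$ at time $t$ for this $L$.
\item If $s=0$, command zero throughout the block. Otherwise put $\kappa=\min\{1,|s|/\sqrt L\}$ and start a new push. Multiply its commands by $-\kappa\sgn s$, and divide the accelerations reported to it by the same number.
\item Let $z(j)=-\sgn(s)\,(v(t+j)-v(t))$. At the first $j<L$ with $z(j)\ge|s|$, if there is one, stop the push and command zero for the rest of the block.
\item Call the block \emph{successful} if
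\begin{equation}\label{eq:test}
-\tfrac14|s|\le z(j)\le\tfrac54|s|\quad(0\le j\le L),\qquad z(L)\ge\min\{|s|,\sqrt L\}.
\end{equation}
\end{enumerate}
The time-triggered version reissues zero commands at every step, so it updates at all times. The event-triggered version holds them.

\begin{lemma}\label{lem:track}
Suppose that the push satisfies \eqref{eq:push} with $0<c\le1$, and that
\[
|\nu(t')-\nu(t)|\le\beta+\alpha|t'-t|\quad\text{for all }t,t',\qquad\text{where }0\le\alpha<c .
\]
Then the block lengths and $|e|+|w|$ are bounded by a constant that depends only on $b,c,M,\alpha,\beta,L_0$ and a bound on the initial error. If $\nu$ is eventually constant, then $e$ and $w$ tend to zero exponentially.
\end{lemma}

\begin{proof}
\emph{Step 1: the dynamics over one block.} Put
\[
\eta(j)=\nu(t+j)-\nu(t),\qquad d(j)=\sgn(s)\big(|s|-z(j)\big)-\eta(j),\qquad \bar d=\frac1L\sum_{j<L}d(j).
\]
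Then $w(t+j)=-y+d(j)$. The values of $y$ and $s$ at the end of the block, computed with the same $L$, are therefore
\begin{equation}\label{eq:block}
y^+=\Big(1-\frac1L\Big)y+\frac{\bar d}{L},\qquad s^+=d(L)+\frac{\bar d-y}{L}.
\end{equation}

\emph{Step 2: long blocks succeed.} Choose $L^*\ge L_0$ so that every $L\ge L^*$ satisfies
\begin{equation}\label{eq:large}
\sqrt L\ge4\max\{b,M\},\qquad cL-b\ge\alpha L+\beta+\sqrt L+10 .
\end{equation}
Since $c\le1$, these imply $\alpha L+\beta+M+10\le L$.

Consider a block with $L\ge L^*$ and $s\ne0$. Until the push stops, $z(j)=\kappa Z(j)$, and afterwards $z$ is constant. Hence $-\kappa b\le z(j)\le|s|+\kappa M$. As $\kappa\le|s|/\sqrt L$, the first part of \eqref{eq:test} holds. If $z(L)\ge|s|$, so does the second. If $z(L)<|s|$, the push ran for the whole block, and
\[
|s|>z(L)\ge\kappa(cL-b)\ge\kappa\sqrt L=\min\{\sqrt L,|s|\}.
\]
So the second part holds again, and $\kappa=1$. In both cases the block is successful and
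\begin{equation}\label{eq:resid}
\big||s|-z(L)\big|\le\max\{M,\ 2L-(cL-b)\}.
\end{equation}
The same conclusions are trivial when $s=0$.

\emph{Step 3: boundedness.} In such a block $|\eta(j)|\le\alpha L+\beta\le L$, so $|\bar d|\le\frac54|s|+L\le5L$. By \eqref{eq:block}, $|y^+|\le5L$. By \eqref{eq:block}--\eqref{eq:resid},
\[
|s^+|\le\max\{M,\ 2L-(cL-b)\}+\alpha L+\beta+10\le2L .
\]
Thus the error returns to $X_L$. Once a block has length at least $L^*$, the length never changes again.

A block of length less than $L^*$ starts in the bounded set $\bigcup_{L<L^*}X_L$. It therefore ends in a bounded set determined by $L^*,M,\alpha,\beta$. Choose $L^{**}\ge L^*$ so that $X_{L^{**}}$ contains this set and all initial errors within the given bound. By rule 1, no block is longer than $L^{**}$. This bounds the errors at the starts of blocks, and hence at all times.

\emph{Step 4: convergence.} The lengths are nondecreasing and bounded, and each unsuccessful block raises the length. So from some time on $L$ is constant and every block is successful. If $\nu$ is also constant, then $\eta=0$. Now \eqref{eq:test} and $|s|\le2L$ give
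\[
|\bar d|\le\tfrac54|s|,\qquad |d(L)|\le\max\Big\{\tfrac14|s|,\ |s|-\sqrt L\Big\}\le\Big(1-\frac1{2\sqrt L}\Big)|s| .
\]
Since $L\ge100$, we have $1/(2\sqrt L)\ge5/L$. Hence \eqref{eq:block} yields
\[
|s^+|+2|y^+|\le\Big(1-\frac5L+\frac{15}{4L}\Big)|s|+\Big(2-\frac1L\Big)|y|\le\Big(1-\frac1{2L}\Big)\big(|s|+2|y|\big).
\]
Within a block $|w(t+j)|\le|y|+\frac54|s|$. So $e$ and $w$ decay exponentially.
\end{proof}

\subsection{Secure platooning below capacity}

We return to physical units. Put $r_0=p_0$ and $\nu_0=v_0$. Follower $i$ defines its reference by
\begin{equation}\label{eq:ref}
\begin{gathered}
\nu_i(t)=\frac{p_{i-1}(0)-p_i(0)-\nabla}{h}\quad(0\le t<\ell),\qquad \nu_i(t+\ell)=\nu_{i-1}(t)\quad(t\ge0),\\
r_i(0)=p_i(0),\qquad r_i(t+1)=r_i(t)+T\nu_i(t).
\end{gathered}
\end{equation}
Each vehicle sends its reference speed to its follower at time $0$ and whenever that speed changes. Follower $i$ runs the tracker on $e_i=p_i-r_i$ and $w_i=v_i-\nu_i$. It obtains $e_i$ by summing $Tw_i$, so Assumption \ref{as:info} supplies all the data.

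Given a rate $\theta>0$, choose $L_0\ge100$ so large that every event-triggered block of length $L\ge L_0$ has at most $\theta L$ updates. By Lemma \ref{lem:push}, this choice depends only on $\theta$. This completes the two protocols. Neither depends on $N$, $\G$, $M$ or $\bar a$.

\begin{theorem}\label{thm:ach}
Let Assumptions \ref{as:info} and \ref{as:att} hold. Take the time-triggered protocol with $C=\CT$, or the event-triggered protocol with $C=\CE$. Suppose that
\[
\bar a<C\bar u,\qquad |\varepsilon_i(0)|/h+|v_i(0)-v_0(0)|\le R\quad\text{for all }i .
\]
There is a constant $\Gamma$, depending only on $\G,\bar a,\bar u,R,T,h$ and $\theta$, such that the following hold for every $N$, every admissible leader input and all $g_1,\dots,g_N\in\G$.
\begin{itemize}
\item[(a)] $|\varepsilon_i(t)|+|v_{i-1}(t)-v_i(t)|\le\Gamma$ for all $i$ and $t$.
\item[(b)] If $v_0(t)\ge0$ for all $t$, then $p_{i-1}(t)-p_i(t)\ge\nabla-\Gamma$. In particular, the gaps stay positive if $\nabla>\Gamma$.
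\item[(c)] If $v_0$ is eventually constant, then each $\varepsilon_i$ and $v_i-v_0$ tends to zero exponentially, and each vehicle sends finitely many messages.
\item[(d)] Under the event-triggered protocol, each follower updates at most $\theta n+\Gamma$ times in any $n$ consecutive steps.
\end{itemize}
\end{theorem}

\begin{proof}
We have $\nu_j(0)=v_j(0)+\varepsilon_j(0)/h$, so $|\nu_j(0)-v_0(0)|\le R$. By \eqref{eq:ref}, $\nu_i$ takes the values $\nu_i(0),\dots,\nu_1(0)$ for $\ell$ steps each and then copies $v_0$. Therefore
\begin{equation}\label{eq:nu}
\big|\nu_i(t)-v_0((t-i\ell)_+)\big|\le R,\qquad |\nu_i(t')-\nu_i(t)|\le2R+\bar aT|t'-t| .
\end{equation}
Also $e_i(0)=0$ and $|w_i(0)|\le R$. Choose $c\in(\bar a/\bar u,C)$. Apply Lemmas \ref{lem:push} and \ref{lem:track} with $\alpha=\bar a/\bar u$ and $\beta=2R/(T\bar u)$. They bound $e_i$, $w_i$ and the block lengths by a constant that is the same for all $i$.

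Equation \eqref{eq:ref} also gives $r_i(t+\ell)=r_{i-1}(t)-\nabla$. With $e_0=w_0=0$, it follows that
\begin{align}
p_{i-1}(t)-p_i(t)&=\nabla+T\sum_{j<\ell}\nu_i(t+j)+e_{i-1}(t)-e_i(t),\label{eq:gap}\\
\varepsilon_i(t)&=T\sum_{j<\ell}\big(\nu_i(t+j)-\nu_i(t)\big)+e_{i-1}(t)-e_i(t)-hw_i(t),\notag\\
v_{i-1}(t)-v_i(t)&=\nu_i(t+\ell)-\nu_i(t)+w_{i-1}(t)-w_i(t).\notag
\end{align}
The last two identities and \eqref{eq:nu} prove (a). If $v_0\ge0$, then $\nu_i\ge-R$, and \eqref{eq:gap} proves (b). If $v_0$ is eventually constant, each $\nu_i$ eventually equals that constant, and Lemma \ref{lem:track} proves (c). Part (d) follows from the choice of $L_0$ and the bound on the block lengths.
\end{proof}

\begin{remark}
The capacities do not rely on the unattacked gain being exactly $1$. Let $\G^\delta$ consist of the sequences within uniform distance $\delta$ of an element of $\G$. This is again an attack model. As $\delta\downarrow0$, its compact set of stationary laws decreases to $\M$. By the lower semicontinuity in Lemma \ref{lem:dual}, its capacities converge to those of $\G$.
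\end{remark}

\section{Limits of attack mitigation}

\subsection{No protocol exceeds capacity}

\begin{theorem}\label{thm:conv}
Let Assumption \ref{as:att} hold. Take any time-triggered protocol with $C=\CT$, or any event-triggered protocol with $C=\CE$. The protocol may be centralized. It may know $\G$, all current and past states, all past gains and the leader's whole trajectory. Fix the initial state and a leader trajectory with $a_0(t)=-\bar a$ for $t<n$. Then some attack in $\G$ on follower $1$ alone gives
\begin{equation}\label{eq:conv}
p_0(n)-p_1(n)\le p_0(0)-p_1(0)+nT\big(v_0(0)-v_1(0)\big)-\tfrac12(\bar a-C\bar u)T^2n(n-1).
\end{equation}
If $\bar a>C\bar u$, the following also hold.
\begin{itemize}
\item[(a)] Let the platoon start with zero spacing errors and common speed $n\bar aT$, and let the leader brake to rest at rate $\bar a$. For any $\nabla$ and $h$, and all sufficiently large $n$, some attack causes a collision.
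\item[(b)] If $a_0\equiv-\bar a$, some single attack sequence makes $\varepsilon_1$ unbounded.
\end{itemize}
\end{theorem}

\begin{proof}
Leave the other followers unattacked and write $g=g_1$. The decisions of follower $1$ at time $t$ are then functions of $g(0),\dots,g(t-1)$. By \eqref{eq:plant},
\begin{equation}\label{eq:pos}
p_i(n)=p_i(0)+nTv_i(0)+T^2\sum_{t<n}(n-1-t)\,a_i(t).
\end{equation}

\emph{Time-triggered case.} Draw $g$ from a law $\mu\in\M$ with $\|\hat g_\mu\|_1=C$. The last update time $t_k\le t$ is not random. Conditioning on the past and using stationarity gives
\[
\E a_1(t)=\E\Big[u_1(t_k)\,\E\big[g(t_k)\mid g(t'),\ t'<t_k\big]\Big]\ge-C\bar u .
\]
By \eqref{eq:pos}, inequality \eqref{eq:conv} holds in expectation. It therefore holds for some $g\in\G$.

\emph{Event-triggered case.} An average bound is not enough here, because the follower can hold a favourable outcome. We construct one attack that bounds every outcome. Take $\mu\in\M$ with $\|\hat g_\mu\|_\infty=C$. Let $\Sigma_t$ be the support of the law of $(g(0),\dots,g(t-1))$, with $\Sigma_0$ consisting of the empty word. We claim that
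\begin{equation}\label{eq:ext}
\text{for all }x\in\Sigma_t\text{ and }\sigma\in\{-1,1\}\text{ there is }\gamma\text{ with }(x,\gamma)\in\Sigma_{t+1}\text{ and }\sigma\gamma\ge-C .
\end{equation}
Let $U$ be an open neighbourhood of $x$. The event $(g(0),\dots,g(t-1))\in U$ has positive probability and depends only on the past. So the conditional mean of $\sigma g(t)$ on this event is at least $-C$. Hence $U\times\{\gamma:\sigma\gamma\ge-C\}$ has positive probability and meets $\Sigma_{t+1}$. Shrinking $U$ and using the compactness of $\Sigma_{t+1}$ proves \eqref{eq:ext}.

Now build $g$ one step at a time. The prefix chosen so far determines whether follower $1$ updates at time $t$ and what it commands. Let $\sigma$ be the sign of the command, or $1$ if there is no update, and extend the prefix by \eqref{eq:ext}.

The prefixes of length $t$ of elements of $\G$ form a compact set of full probability, so this set contains $\Sigma_t$. Since $\G$ is closed, the constructed sequence lies in $\G$. By \eqref{eq:hold} it gives
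\begin{equation}\label{eq:path}
a_1(t)\ge-C\bar u\qquad\text{for all }t,
\end{equation}
and \eqref{eq:conv} follows from \eqref{eq:pos}.

\emph{Consequences.} In (a), the right side of \eqref{eq:conv} is $\nabla+hn\bar aT-\frac12(\bar a-C\bar u)T^2n(n-1)$, which is negative for large $n$.

For (b), put $Y_n=(p_0(n)-p_1(n))/(Tn)^2$ for $n\ge1$. These quantities are uniformly bounded. In the event-triggered case, \eqref{eq:path} gives $\liminf Y_n\le-\frac12(\bar a-C\bar u)$. In the time-triggered case, Fatou's lemma gives the same bound for $\E\liminf Y_n$, and hence for some $g\in\G$. Since $v_1(n)=O(n)$, the error $\varepsilon_1$ is unbounded.
\end{proof}

The two theorems also settle the case of a cruising leader.

\begin{corollary}
Under Assumptions \ref{as:info} and \ref{as:att}, let $a_0\equiv0$. Some protocol achieves consensus from every initial state, under every attack in $\G$, if and only if no $\mu\in\M$ has $\hat g_\mu=0$. Equivalently, $\G$ must carry no stationary martingale difference sequence.
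\end{corollary}

\begin{proof}
If there is no such law, then $\CT>0$ because the minimum is attained, and Theorem \ref{thm:ach}(c) applies. If there is one, then $\CE=0$, and \eqref{eq:path} gives $a_1\ge0$ against any protocol. A follower that starts faster than the leader then never slows down.
\end{proof}

\begin{remark}
The advantage of event-triggering comes from the hold in \eqref{eq:hold}. If the attacker can also rescale an input while it is being held, every protocol behaves like one that updates at each step. The limit is then $\CT\bar u$ for both types.

The advantage also requires a nonconvex model. If $\G$ is convex, it contains the constant sequence $\E_\mu g(0)$ for each $\mu\in\M$. Since $|\E_\mu g(0)|\le\|\hat g_\mu\|_1$, this gives $\CE=\CT$.
\end{remark}

\subsection{Duration and frequency constraints}

Let the gains take values in $\{1\}\cup[-m,0]$, where $m>0$, so that an attack cancels or reverses the command. Step $t$ is \emph{attacked} if $g(t)\ne1$ and \emph{safe} otherwise. A \emph{launch} is an attacked step preceded by a safe step. Following \cite{depersis,source}, require every window of $n$ steps to contain
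\begin{equation}\label{eq:dpt}
\text{at most }\zeta_0+\tau_0n\text{ attacked steps and at most }\mathcal F_0+f_0n\text{ launches},
\end{equation}
where $0<\tau_0<1$, $f_0>0$ and $\zeta_0,\mathcal F_0\ge0$. These sequences form an attack model.

\begin{theorem}\label{thm:dpt}
For this model the following hold.
\begin{itemize}
\item[(a)] $\CE=1$.
\item[(b)] $\CT\ge C^*:=\big(1-\tau_0-\min\{m\tau_0,(1+m)f_0\}\big)_+$, and $\CT\to C^*$ as $\zeta_0,\mathcal F_0\to\infty$.
\item[(c)] If \eqref{eq:dpt} is replaced by the condition that at most $D\ge1$ consecutive steps are attacked, then
\[
\CE=1,\qquad \CT=\frac{m}{(1+m)^{D+1}-1}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) Runs of attacked steps have length at most $\zeta_0/(1-\tau_0)$. Given $\mu\in\M$, let $q\ge0$ be the largest integer for which the steps $-q,\dots,-1$ are all attacked with positive probability. On that event $g(0)=1$ almost surely, by stationarity and the maximality of $q$. So $\hat g_\mu=1$ there, and $\|\hat g_\mu\|_\infty\ge1$.

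(b) For $\mu\in\M$, let $\tau$ be the probability that step $0$ is attacked and $f$ the probability that it is a launch. Taking expectations over long windows in \eqref{eq:dpt} gives $\tau\le\tau_0$ and $f\le f_0$. The lower bound follows from
\[
\|\hat g_\mu\|_1\ge\E g(0)\ge1-\tau-m\tau,\qquad
\|\hat g_\mu\|_1\ge\E\big[g(0)\mathbf 1_{\{g(-1)=1\}}\big]\ge(1-\tau-f)-mf .
\]

For the upper bound, start from $\tau=\tau_0$ and $f=\min\{f_0,m\tau_0/(1+m)\}$. If necessary, reduce both by a common factor so that $1-\tau-(1+m)f=C^*$. Consider the two-state Markov chain that moves from safe to attacked with probability $f/(1-\tau)$ and back with probability $f/\tau$. Both probabilities lie in $(0,1)$. The long-run rates of attacked steps and launches are $\tau$ and $f$.

Give a launch the gain $-m$, and give every other attacked step the gain $-f/(\tau-f)\in[-m,0]$. The mean of the next gain is then $0$ after an attacked step and $C^*/(1-\tau)$ after a safe step. Its long-run average absolute value is $C^*$.

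To enforce \eqref{eq:dpt}, form a random word of large length $n$. Begin with a safe step and follow the chain. If $\lfloor\tau_0n\rfloor$ attacked steps or $\lfloor f_0n\rfloor$ launches have occurred, force all remaining steps to be safe. By the law of large numbers for the chain, the expected fraction of forced steps tends to zero as $n\to\infty$.

Concatenate independent copies of this word in both directions, and shift by an independent uniform phase. The result is stationary and satisfies \eqref{eq:dpt} whenever $\zeta_0,\mathcal F_0\ge2n$. The conditional mean of $g(0)$ given the past and the phase has $L^1$ norm at most $C^*+o(1)$. Conditioning on the past alone cannot increase this norm. This proves the limit.

(c) The argument in (a) gives $\CE=1$. Let $J(t)\in\{0,\dots,D\}$ be the number of consecutive attacked steps immediately before $t$, and put
\[
x_j=\frac{(1+m)^{j+1}-1}{(1+m)^{D+1}-1}\in(0,1],\qquad\text{so that}\qquad x_{j+1}=(1+m)x_j+x_0 .
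\]
These are the stakes of a gambler who raises the bet after each loss. We have
\[
g(0)\,x_{J(0)}\ge x_0+x_{J(0)}-x_{J(1)},
\]
because the right side is $x_{J(0)}$ at a safe step and $-mx_{J(0)}$ at an attacked step. Taking expectations under any $\mu\in\M$ gives $\|\hat g_\mu\|_1\ge x_0$.

For equality, whenever $J<D$ use the gain $-m$ with probability $1/(1+m)$ and the gain $1$ otherwise. Under the stationary law of this chain, $\hat g_\mu=\mathbf 1_{\{J(0)=D\}}$. Its $L^1$ norm is
\[
\Prob(J(0)=D)=\frac{(1+m)^{-D}}{\sum_{j=0}^D(1+m)^{-j}}=x_0 .\qedhere
\]
\end{proof}

\section{Examples}

The numbers below are evaluations of the formulas, not simulations. We take $T=0.2$ s and $\bar u=6$ m/s$^2$.

\begin{example}[Rare attacks]
Take $\tau_0=0.12$ and $0.05$ launches per second, so that $f_0=0.01$ per step. Let $m=1$. Then $C^*=0.86$. For large burst allowances the time-triggered limit approaches $5.16$ m/s$^2$. The event-triggered limit is $6$ m/s$^2$.
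\end{example}

\begin{example}[Short, frequent attacks]
Let $m=1$, and let bursts last at most one second, so that $D=5$. No time-triggered protocol can follow a leader beyond $6/63\approx0.095$ m/s$^2$. The event-triggered limit is still $6$ m/s$^2$.

Moderate holding times already give much of this gain. Consider the push that commands $1$ until a safe update is observed, keeps that value for $\Delta>mD$ steps in all, and repeats. Each cycle has at most $D$ attacked updates, so \eqref{eq:push} holds with $c=(\Delta-mD)/(\Delta+D)$. The proof of Theorem \ref{thm:ach}(a)--(c) then applies whenever $\bar a<c\bar u$. For $\Delta=25$ this covers leader accelerations below $4$ m/s$^2$. This guarantee improves with the holding time, whereas \eqref{eq:old} deteriorates.
\end{example}

\begin{example}[No duration constraint]
Let the gains lie in $\{1,-m\}$, and impose only the frequency constraint, with $f_0<1/2$. The constant sequence $-m$ is admissible, so $\CE\le\min\{1,m\}$.

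Long alternating words are not admissible. Given $\mu\in\M$, take a shortest word of probability zero and delete its last symbol. The remaining word has positive probability, and after it the next gain is determined almost surely. Hence $\|\hat g_\mu\|_\infty\ge\min\{1,m\}$, and $\CE=\min\{1,m\}$. For $m\ge1$, reversals of unlimited duration cost an event-triggered platoon none of its capacity.
\end{example}

\section{Conclusion}

For deterministic protocols and any attack model satisfying Assumption \ref{as:att}, the critical leader acceleration is set by the predictable part of the gain. It is given by an $L^1$ norm when the update times are fixed and by an $L^\infty$ norm when they are event-triggered. Below each limit, a protocol that does not know the attack model gives error bounds independent of the platoon length.

The results assume exact speed measurements and authentic messages. The bound $\Gamma$ is not explicit for a general model and may be large, so the protocols establish the limits rather than provide a tuned design. The boundary case $\bar a=C\bar u>0$, sensor noise, and randomized commands hidden from the attacker are not treated.

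\appendix
\section{Proof of Lemma \ref{lem:dual}}

Let $\psi$ be a measurable function of the past with $|\psi|\le1$. Then
\[
\E_\mu\big[g(0)\psi-c|\psi|\big]=\E_\mu\big[\hat g_\mu\psi-c|\psi|\big]\le\E_\mu\big(|\hat g_\mu|-c\big)_+ ,
\]
with equality for $\psi^*=\sgn(\hat g_\mu)\mathbf 1_{\{|\hat g_\mu|>c\}}$.

The space of pasts is compact and metrizable, so continuous functions are dense in its $L^1$ space. By the Stone--Weierstrass theorem, so are rational polynomials in finitely many coordinates. The map $\sat$ is $1$-Lipschitz and fixes $\psi^*$. Hence $\psi^*$ is an $L^1(\mu)$ limit of functions $\psi_j$. Since $g(0)$ is bounded, \eqref{eq:dual} follows.

The right side of \eqref{eq:dual} is a supremum of continuous functions of $\mu$, so it is lower semicontinuous. For $c=0$ it equals $\|\hat g_\mu\|_1$. For general $c\ge0$ it is nonnegative, so its zero set $\{\mu:\|\hat g_\mu\|_\infty\le c\}$ is closed. Both norms are therefore lower semicontinuous on the nonempty compact set $\M$, and both attain their minima. \qed

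\begin{thebibliography}{99}

\bibitem{source} A.~Nikoutadbir, S.~Torabi, and S.~Bolouki, ``Secure event-triggered control for vehicle platooning in the presence of modification attacks,'' arXiv:2310.13415, 2023.

\bibitem{tabuada} P.~Tabuada, ``Event-triggered real-time scheduling of stabilizing control tasks,'' \emph{IEEE Trans. Automatic Control}, vol.~52, no.~9, 2007.

\bibitem{nowzari} C.~Nowzari, E.~Garcia, and J.~Cort\'es, ``Event-triggered communication and control of networked systems for multi-agent consensus,'' \emph{Automatica}, vol.~105, 2019.

\bibitem{astrom} K.~J.~\AA str\"om and B.~Bernhardsson, ``Comparison of Riemann and Lebesgue sampling for first order stochastic systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2002.

\bibitem{khojasteh} M.~J.~Khojasteh, P.~Tallapragada, J.~Cort\'es, and M.~Franceschetti, ``The value of timing information in event-triggered control,'' \emph{IEEE Trans. Automatic Control}, vol.~65, no.~3, 2020.

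\bibitem{dadras15} S.~Dadras, R.~M.~Gerdes, and R.~Sharma, ``Vehicular platooning in an adversarial environment,'' in \emph{Proc. ACM Symp. Information, Computer and Communications Security}, 2015.

\bibitem{dadras19} S.~Dadras, S.~Dadras, and C.~Winstead, ``Resilient control design for vehicular platooning in an adversarial environment,'' in \emph{Proc. American Control Conf.}, 2019.

\bibitem{khanapuri} E.~Khanapuri, T.~Chintalapati, R.~Sharma, and R.~Gerdes, ``Learning based vehicle platooning threat detection, identification and mitigation,'' 2021.

\bibitem{eslami} A.~Eslami and J.~Yu, ``Stable but unsafe: Agent-driven cyber-physical systems under gain manipulation attacks,'' arXiv:2606.07803, 2026.

\bibitem{depersis} C.~De~Persis and P.~Tesi, ``Input-to-state stabilizing control under denial-of-service,'' \emph{IEEE Trans. Automatic Control}, vol.~60, no.~11, 2015.

\bibitem{hemo} W.~He and Z.~Mo, ``Secure event-triggered consensus control of linear multiagent systems subject to sequential scaling attacks,'' \emph{IEEE Trans. Cybernetics}, vol.~52, no.~10, 2022.

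\bibitem{fengtesi} S.~Feng and P.~Tesi, ``Resilient control under denial-of-service: Robust design,'' \emph{Automatica}, vol.~79, 2017; arXiv:1603.02564.

\bibitem{ranade} G.~Ranade and A.~Sahai, ``Control capacity,'' \emph{IEEE Trans. Information Theory}, vol.~65, no.~1, 2019; arXiv:1701.04187.

\bibitem{nussbaum} R.~D.~Nussbaum, ``Some remarks on a conjecture in parameter adaptive control,'' \emph{Systems \& Control Letters}, vol.~3, no.~5, 1983.

\bibitem{chitour} Y.~Chitour and M.~Sigalotti, ``On the stabilization of persistently excited linear systems,'' \emph{SIAM J. Control and Optimization}, vol.~48, no.~6, 2010.

\bibitem{karafyllis} I.~Karafyllis and M.~Krstic, ``DADS under unknown input coefficients,'' arXiv:2510.04117, 2025.

\bibitem{trakas} P.~S.~Trakas, C.~P.~Bechlioulis, and T.~Berger, ``Safe platooning under input constraints with link-wise velocity string stability,'' arXiv:2610.39964, 2026.

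\bibitem{feder} M.~Feder, N.~Merhav, and M.~Gutman, ``Universal prediction of individual sequences,'' \emph{IEEE Trans. Information Theory}, vol.~38, no.~4, 1992.

\bibitem{vovk} V.~Vovk, ``Competing with stationary prediction strategies,'' in \emph{Proc. Conf. Learning Theory}, 2007.

\bibitem{cesa} N.~Cesa-Bianchi and G.~Lugosi, \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{newell} G.~F.~Newell, ``A simplified car-following theory: A lower order model,'' \emph{Transportation Research Part B}, vol.~36, no.~3, 2002.

\bibitem{besselink} B.~Besselink and K.~H.~Johansson, ``String stability and a delay-based spacing policy for vehicle platoons subject to disturbances,'' \emph{IEEE Trans. Automatic Control}, vol.~62, no.~9, 2017.

\bibitem{fubarmish} M.~Fu and B.~R.~Barmish, ``Adaptive stabilization of linear systems via switching control,'' \emph{IEEE Trans. Automatic Control}, vol.~31, no.~12, 1986.

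\end{thebibliography}
\end{document}
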